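# The Price of a Value-Free Optimality Check in Deep Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Propagation and Optimization based Deep Model (PODM) of Liu et al. lets a network propose steps for a nonconvex problem and screens them without evaluating the objective. We study how much speed any such check can allow. Consider a deterministic, memoryless check that can fall back on a gradient step and that guarantees convergence for all proposals on smooth, coercive, semi-algebraic objectives. We prove that this qualitative guarantee forces a speed limit. For example, take a quadratic with condition number of order $\kappa$ in dimension $\Omega(\log\kappa)$, start on its slowest eigenvector, and use a small constant fraction of the largest admissible step size. Halving the objective then takes $\Omega(\kappa)$ gradient calls with any network, unless the run lands exactly on the minimizer. This is the cost of plain gradient descent. The proof rests on a closing lemma, which turns a fast run into part of a cycle on another objective. If memory and randomness are allowed, and descent is required with probability $1-\delta\ge 7/8$, the cost becomes $\Theta(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$. We give checks that attain both bounds and converge on nonconvex, nonsmooth semi-algebraic models. Finally, we show that the computable form of PODM's own check can cycle on $\ell_{0.8}$ sparse coding.

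## 1 Introduction

Trained networks are now common components of iterative solvers. For example, [2] learned a fast approximation of sparse coding, and [3] placed a convolutional denoiser inside a splitting scheme. Little can be assumed about a trained network, so a convergence proof usually has to come from a safeguard that works whatever the network outputs.

Liu et al. [1] proposed such a safeguard for the nonconvex model

$$\min_{x\in\mathbb R^n}\Phi(x)=f(x)+g(x).\tag{1}$$

Their method, PODM, accepts a learned step when a first-order error is small, and otherwise takes a proximal gradient step. The check is *value-free*: it uses $\nabla f$ and the proximal map of $g$, but never $\Phi$. This is attractive when a prior is available only as a denoiser. Theorem 1 of [1] asserts convergence with no assumption on the network, and the method is presented as a fast solver.

Can a value-free check deliver both properties? The usual oracle lower bounds do not answer this question. They hide the solution from the algorithm, whereas a trained network may already know it.

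### 1.1 Our Contributions

We let the network know everything and charge only for the check. The relevant parameter is $\kappa=\text{distance}^2/(\gamma\cdot\text{objective gap})$, where $\gamma$ is the step size of the fallback.

- **Convergence alone limits speed.** For a deterministic, memoryless check with a fallback, convergence for all proposals bounds the distance that $m$ calls can cover between noncritical points (Theorem 1). The bound holds on every admissible smooth objective with $\gamma L_f$ below an absolute constant, in dimension $n\ge600+32\ln m$. No descent property, linearity or invariance of the check is assumed.
- **Randomness saves exactly a square root.** Any solver that guarantees descent with probability $1-\delta\ge7/8$ needs $\Omega(\min\{\kappa,\sqrt{\kappa\ln(1/\delta)}\})$ calls when $\gamma L_f\le1/2$ (Theorem 2). We build checks that are safe on nonconvex composite models and accept good proposals on convex models at the matching costs (Theorem 3).
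- **PODM's check does not guarantee convergence.** Algorithm 1 of [1] has a cycle of length two on a scalar $\ell_{0.8}$ problem, with an affine network and zero optimality error (Proposition 2).

Proofs omitted from the main text are in the supplemental materials. We have not optimized any constants.

## 2 Existing Results: Need Values, Need Convexity, or Exclude Networks

Existing safeguards fall mainly into two categories. The first compares objective values, as in the monotone accelerated method of [4] and the guard of [5]. The second uses first-order residuals and relies on convexity, as in [6]. For strongly convex problems, [7] certifies the work of untrusted oracles with only logarithmically many trusted gradients. Our results concern checks that have neither values nor a promise of convexity.

Among lower bounds, the closest work is that of Chewi, Bubeck and Salim [8]. For finding $\varepsilon$-stationary points in one dimension from gradients alone, they prove tight bounds of order $\varepsilon^{-2}$ for deterministic methods and $\varepsilon^{-1}$ for randomized ones. Gradient descent is now known to be optimal for that task in every dimension $n\ge7$, even among randomized methods that use values [9]. These bounds disappear once a network supplies a nearly stationary point, because one call verifies it.

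We borrow from [8], and from classical quadrature lower bounds, the idea of raising the objective between queries. That idea can refute descent, but it cannot by itself refute convergence. For that we must route a gradient orbit exactly back to the starting point without changing any queried gradient. Cycles were used by Goujaud, Taylor and Dieuleveut [10] to rule out acceleration within the two-parameter heavy-ball family. Here the method is an arbitrary adaptive procedure with advice. Our construction is in the spirit of Pugh's closing lemma [11].

Finally, comparing two values using derivatives is an integration problem. The optimal method for general Lipschitz integrands costs $\min\{\kappa,\kappa^{2/3}\ln^{1/3}(1/\delta)\}$ in our scaling, by Kunsch and Rudolf [12]. Our randomized check lowers the exponent to $1/2$ on convex models while staying safe on nonconvex ones. Theorem 2 adapts the random-bump argument that goes back to Bakhvalov (see [12]).

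## 3 Our Building-Blocks

**Models and Calls:** Fix $\gamma>0$. A model $(f,g)$ is *admissible* if:

- $\nabla f$ is $L_f$-Lipschitz with $\gamma L_f<1$;
- $g$ is proper, lower semicontinuous and bounded below;
- $\Phi$ is coercive and semi-algebraic.

An admissible model is *smooth* if $g=0$. A *call* at $z$ returns either $\nabla f(z)$ or a fixed selection of $\operatorname{prox}_{\gamma g}(z)$. The fallback step is

$$T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)).$$

For a smooth model, $T$ is a bijection by the contraction principle, and it maps noncritical points to noncritical points in both directions.

**Optimality Modules:** A module receives the current iterate $x$ and a proposal $\tilde x$, makes finitely many calls, and returns the next iterate. It knows $n$ and $\gamma$, and learns about the model only through calls. It may modify the proposal, for instance by a line search. The propagation module is treated as a black box, so proposals are arbitrary and free of charge. We say that a module

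- is *stationary* if it is deterministic, is the same at every stage, and keeps no memory between stages;
- *has a fallback* if, for every model and every $x$, some proposal makes it return $T(x)$;
- is *convergent* if its iterates converge to a critical point for every admissible model, every $x^0\in\operatorname{dom}g$ and every sequence of proposals.

PODM with constant parameters is stationary. It has a fallback, since both of its branches return $T(x)$ when $\tilde x=x$.

**Closing a Run:** Set $K=8000$ and $c_0=10^{-12}$. For an integer $m\ge1$, put $J=200Km$. Given a smooth model, let $E_m(x,y)$ be the maximum minus the minimum of $f$ on

$$\{T^{-j}x,\ T^jy:\ 0\le j\le J\}.$$

This is the range of heights seen by gradient descent shortly before $x$ and shortly after $y$.

**Proposition 1 (Closing Lemma).** *Let $(f,0)$ be a smooth model with $\gamma L_f\le1/(8K)$, and let $n\ge600+32\ln m$. Let $Q$ be any set of at most $m$ points. Suppose that $x,y$ are noncritical and*

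$$\gamma\, m\,E_m(x,y)\le c_0\|x-y\|^2.$$

*Then there is a smooth model $(F,0)$ with $\gamma L_F\le1/2$ such that $\nabla F=\nabla f$ on $Q$, and gradient descent on $F$ with step size $\gamma$, started at $y$, reaches $x$ exactly in finitely many steps.*

## 4 The Cost of Value-Free Safeguards

We first derive a lower bound from convergence alone. We then allow memory and randomness, and finally give matching modules.

### 4.1 Stationary Modules: Convergence Forces a Speed Limit

**Theorem 1.** *Suppose a stationary module has a fallback and is convergent on smooth models. Run it, with any proposals, on a smooth model with $\gamma L_f\le1/(8K)$. Suppose it moves from a noncritical point $x$ to a noncritical point $y$ using at most $m\ge1$ calls in total, where $n\ge600+32\ln m$. Then*

$$m>c_0\,\frac{\|x-y\|^2}{\gamma E_m(x,y)}.$$

*Proof.* Note that $E_m(x,y)>0$, because $y$ is noncritical. If the bound fails, then $x\ne y$, and Proposition 1 applies with $Q$ the set of gradient queries of the run.

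On $(F,0)$, the same proposals produce the same calls and answers, so the module again moves from $x$ to $y$. Now supply proposals that trigger the fallback until the iterate returns to $x$. By stationarity, the whole sequence of proposals can be repeated forever. The iterates then do not converge, a contradiction. ∎

**Corollary 1.** *Let $f(z)=\frac12\langle z,Az\rangle$, where $A$ is symmetric with smallest eigenvalue $\lambda>0$ and $\gamma\|A\|\le1/(8K)$. Let $x^0$ be an eigenvector for $\lambda$, and put*

$$\kappa=\frac{\|x^0\|^2}{\gamma f(x^0)}=\frac2{\gamma\lambda}.$$

*Suppose $n\ge600+32\ln\kappa$. If a module as in Theorem 1 reaches a point $y\ne0$ with $f(y)\le f(x^0)/2$ using at most $m\ge1$ calls, then $m\ge c_0\kappa/1000$.*

*Proof.* The claim is immediate if $m\ge\kappa$ or $J\gamma\lambda>1$. Otherwise

$$E_m(x^0,y)\le(1-\gamma\lambda)^{-2J}f(x^0)\le e^4f(x^0).$$

Also $\|y\|\le\|x^0\|/\sqrt2$, so $\|y-x^0\|\ge\|x^0\|/4$. Theorem 1 gives $m>c_0\kappa/(16e^4)$. ∎

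Gradient descent halves this objective in $O(\kappa)$ calls with no network. When $\gamma\|A\|=1/(8K)$, the parameter $\kappa$ is a fixed multiple of the condition number.

**Role of the Hypotheses:** The following rules converge on smooth models and permit arbitrarily long steps at constant cost. Each takes a gradient step whenever it does not accept.

- *Memory.* Accept the first proposal only. So stationarity cannot be dropped.
- *Exact landing.* Accept when $\nabla f(\tilde x)=0\ne\nabla f(x)$. So critical endpoints must be excluded.
- *Dimension one.* Accept when $f'(\tilde x)f'(x)>0$ and $(x-\tilde x)/f'(x)\ge\gamma$. The sign of $f'$ never changes, so the iterates are monotone. They are bounded because $zf'(z)>0$ for large $|z|$. Their limit is critical because each step has length at least $\gamma|f'(x)|$. So some condition on $n$ is needed, although we do not know whether it must grow with $m$.

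### 4.2 Arbitrary Solvers: Descent Forces a Square Root

The first rule above escapes Theorem 1 by giving up descent. We now keep descent and drop the structural assumptions. A *solver* is any randomized algorithm, with any memory, that interacts with a network, makes calls, and outputs a point $y$. It is *$\delta$-safe* if

$$\Pr[\Phi(y)>\Phi(x^0)]\le\delta$$

for every admissible model, every $x^0\in\operatorname{dom}g$ and every network.

**Theorem 2.** *Let $0\le\delta\le1/8$ and $n\ge1$. Run a $\delta$-safe solver, with any network, on an admissible model with $\gamma L_f\le1/2$ and $\Delta=\Phi(x^0)-\min\Phi>0$. Suppose it makes at most $m\ge1$ calls, and that $\|y-x^0\|\ge D>0$ with probability at least $1/2$. Then, with $\kappa=D^2/(\gamma\Delta)$,*

$$m\ge\min\Big\{\frac{\kappa}{1024},\ \frac{\sqrt{\kappa\ln(1/\delta)}}{56}\Big\}.$$

*This holds even if the solver knows $g$ completely.*

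### 4.3 Quadrature Modules: Both Bounds Are Attained

As in [4], our modules choose between two candidates, $p_0=T(x)$ and $p_1=T(\tilde x)$. We cannot simply integrate along the segment between them, since $g$ may be infinite there and is accessible only through its proximal map. Instead, put

$$w_0=x-\gamma\nabla f(x),\quad w_1=\tilde x-\gamma\nabla f(\tilde x),\quad d=p_1-p_0,\quad e=w_1-w_0,$$

$$z_t=p_0+td,\quad w_t=w_0+te,\quad M=(\|d\|^2+\|e\|^2)/\gamma.$$

For $t\in[0,1]$, two calls evaluate

$$h(t)=\Big\langle\nabla f(z_t)+\frac{w_t-z_t}{\gamma},\,d\Big\rangle+\frac{\langle z_t-\operatorname{prox}_{\gamma g}(w_t),\,e\rangle}{\gamma}.\tag{2}$$

We show in Section C that $\int_0^1h=\Phi(p_1)-\Phi(p_0)$. Each module below makes $O(m)$ calls. It returns $p_1$ if its test holds and $p_0$ otherwise.

**Deterministic Module $\mathcal D_m$:** The test is $\sum_{i=0}^{m-1}h(i/m)+M\le0$.

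**Randomized Module $\mathcal R_{m,\delta}$:** Let $\theta=10^{-3}$ and

$$R=\frac{2M}m+\max_{1\le i\le m}\Big(h\big(\tfrac{i-1}m\big)-h\big(\tfrac im\big)\Big)_+ .$$

After receiving the proposal, draw independent uniform points $t_i\in[\frac{i-1}m,\frac im]$, and put $X_i=h(t_i)$. The test is

$$\sum_{i=1}^m(X_i+\theta|X_i|)+\frac{2R\ln(1/\delta)}{\theta}\le0 .\tag{3}$$

**Theorem 3.** *Let $0<\delta\le1/8$. The following hold for every admissible model and all proposals.*

1. *$\mathcal D_m$ is stationary, has a fallback, never increases $\Phi$, and is convergent.*
2. *One stage of $\mathcal R_{m,\delta}$ is $\delta$-safe. Fix $B\ge1$, and use $\mathcal R_{m_l,\delta_l}$ at stage $l$, where $\delta_l=\delta/(2l^2)$ and $m_l=\lceil B\sqrt{\ln(1/\delta_l)}\rceil$. Then the iterates converge almost surely to a critical point. With probability at least $1-\delta$, $\Phi$ never increases.*
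3. *Suppose $f$ and $g$ are convex. Let $\Delta=\Phi(x)-\min\Phi\in(0,\infty)$, suppose $\Phi(\tilde x)-\min\Phi\le\Delta/4$, and put $\kappa=\|\tilde x-x\|^2/(\gamma\Delta)$. If $m\ge12\kappa$, then $\mathcal D_m$ returns a point with gap at most $\Delta/2$. If $m\ge440\sqrt{\kappa\ln(1/\delta)}$, then $\mathcal R_{m,\delta}$ does so with probability at least $1-\delta$.*

Apply Theorem 3 to the problem in Corollary 1 with the proposal $x^0/2$, and apply Theorem 2 with $D=\|x^0\|/4$. The optimal number of calls needed to halve that objective is as follows.

| Guarantee required on nonconvex models | Optimal number of calls |
|---|---|
| Convergence (stationary module with a fallback, no exact landing) | $\Theta(\kappa)$ |
| Descent with certainty (any solver) | $\Theta(\kappa)$ |
| Descent with probability $1-\delta$ (any solver, succeeding with probability at least $1/2$) | $\Theta(\min\{\kappa,\sqrt{\kappa\ln(1/\delta)}\})$ |

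For fixed $\delta$, the last row has the order that FISTA [13] attains on convex problems with no network.

## 5 An Example: PODM Cycles on $\ell_p$-regularized Sparse Coding

We return to Algorithm 1 in the supplement of [1]. With $\mathbf H=\mu I/2$, as in its sparse coding experiment, the algorithm computes

$$\tilde x=\arg\min_z\Big\{f(z)+\frac\mu2\|z-\mathcal A(x)\|^2\Big\},\qquad x_{\mathcal G}=\operatorname{prox}_{\gamma g}\big(\tilde x-\gamma(\nabla f(\tilde x)+\mu(\tilde x-x))\big).$$

It accepts $x_{\mathcal G}$ when $\|\psi\|\le c\|x_{\mathcal G}-x\|$, where the optimality error simplifies to

$$\psi=(1/\gamma-\mu)(\tilde x-x_{\mathcal G})+\nabla f(x_{\mathcal G})-\nabla f(\tilde x).$$

**Proposition 2.** *Let $f(z)=(z-3.005)^2$, $g(z)=5|z|^{0.8}$, $\gamma=1/4$, $\mu=0.01$ and $\mathcal A(x)=-400-201x$. For every $c\ge0$, PODM started at $0$ generates $0,1,0,1,\dots$. Each step from $1$ to $0$ increases $\Phi$, and the point $1$ is not critical.*

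*Proof.* We have $\tilde x=(6.01+0.01\mathcal A(x))/2.01=1-x$. The argument $w$ of the proximal map is therefore $2$ when $x=0$, and $1.505$ when $x=1$.

For $w>0$, the minimizers of $\frac54|t|^{0.8}+\frac12(t-w)^2$ are nonnegative. A point $t>0$ is at least as good as $0$ exactly when $t/2+\frac54t^{-0.2}\le w$. The left side has minimum $3\cdot2^{-5/6}\approx1.684$. Hence $\operatorname{prox}_{\gamma g}(1.505)=0$.

For $w=2$, every minimizer is positive and solves $t+t^{-0.2}=2$. The left side is strictly convex and is increasing at the root $t=1$, so the other root is a local maximizer. Hence $\operatorname{prox}_{\gamma g}(2)=1$.

In both cases $x_{\mathcal G}=\tilde x$, so $\psi=0$. Finally, $\Phi(0)-\Phi(1)=0.01$ and $\Phi'(1)=-0.01$. ∎

Thus Proposition 1 of [1] and parts 2 and 3 of its Theorem 1 fail for the computable algorithm. Their proof treats $x_{\mathcal G}$ as a global minimizer of a perturbed subproblem (Eq. (11) of that supplement), but the computed point is only stationary for it. Our Theorem 1 limits the speed of every stationary, value-free repair that keeps the fallback.

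## 6 Conclusions

Within the hypotheses of Theorem 1, a value-free check that merely guarantees convergence can be no faster in order than gradient descent on the example of Corollary 1, however good the network is. Randomization reduces the cost to its square root, and no solver that guarantees descent with high probability can do better. The smallest dimension in which the closing lemma holds remains open.

---

# Supplemental Materials

## A Proof of Proposition 1

**Definition 1.** Values $v(p)\in\mathbb R$ and vectors $G(p)\in\mathbb R^n$, given on a finite set, are *$\epsilon$-flat* if all points $p,q$ of the set satisfy

$$\|G(p)-G(q)\|\le\epsilon\|p-q\|,\qquad|v(q)-v(p)-\langle G(p),q-p\rangle|\le\epsilon\|p-q\|^2 .$$

**Lemma 1.** *For $\epsilon>0$, any $\epsilon$-flat data are the values and gradients of a coercive semi-algebraic function $F$ with $L_F\le8\epsilon$.*

*Proof.* We use Wells's extension theorem in the explicit form of [14, Theorem 3.4]. It states that if, for all $p,q$,

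$$v(q)\le v(p)+\tfrac12\langle G(p)+G(q),q-p\rangle+\tfrac L4\|p-q\|^2-\tfrac1{4L}\|G(p)-G(q)\|^2,$$

then $F=\operatorname{conv}(k)-\frac L2\|\cdot\|^2$ interpolates the data and has an $L$-Lipschitz gradient, where

$$k(z)=\min_p\Big\{v(p)+\langle G(p),z-p\rangle+\tfrac L2\|z-p\|^2\Big\}+\tfrac L2\|z\|^2 .$$

The condition holds for $L=8\epsilon$, since $\frac32\epsilon\le2\epsilon-\frac\epsilon{32}$. The function $F$ is semi-algebraic by the theorems of Carathéodory and Tarski–Seidenberg. It is coercive because $k$ has a convex minorant of the form $\frac{3L}4\|z\|^2-C$. ∎

*Proof of Proposition 1.* Replacing $f$ by $\gamma f$, we may assume $\gamma=1$. Write $D=\|x-y\|$ and $E=E_m(x,y)$, so that $0<mE\le c_0D^2$. We use the descent inequality

$$f(z)-f(Tz)\ge\tfrac12\|\nabla f(z)\|^2.\tag{4}$$

The new orbit will follow $f$ from $y$ to an exit point $a$, travel slowly along a curve that avoids $Q$, and rejoin the orbit leading to $x$ at an entry point $b$.

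**Step 1: Exit and entry points.** For $0\le j<J$, let $y_j=T^jy$ and $\rho_j=\|\nabla f(y_j)\|>0$. Let $B_j$ be the closed ball of radius $4K\rho_j$ about $y_j$.

Fix $q\in Q$ and put $r=\|\nabla f(q)\|$. If $q\in B_j$, then $L_f\le1/(8K)$ gives $|r-\rho_j|\le\rho_j/2$. Hence $r>0$, and

$$|f(y_j)-f(q)|\le5K\rho_j^2\le20Kr^2,\qquad f(y_j)-f(y_{j+1})\ge\tfrac29r^2 .$$

Since $f(y_j)$ decreases, $q$ lies in at most $1+180K<200K$ of the balls. So some $B_j$ misses $Q$. Call its center $a$.

The same argument, applied to $T^{-J}x,\dots,T^{-1}x$, gives a point $b$ on that orbit whose ball misses $Q$. Write $\rho_a=\|\nabla f(a)\|$ and $\rho_b=\|\nabla f(b)\|$, and let $B_a,B_b$ be the two balls. Define

$$P=Q\cup\{y,Ty,\dots,a\}\cup\{b,Tb,\dots,x\},\qquad|P|\le3J.$$

By (4), $\rho_a,\rho_b\le\sqrt{2E}$, and each of the two orbit pieces has length at most $\sqrt{2JE}$. Our constants give $\sqrt{2JE}+4K\sqrt{2E}<D/10$. Thus the forward piece and $B_a$ lie within $D/10$ of $y$. The backward piece and $B_b$ lie within $D/10$ of $x$.

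**Step 2: A curve that avoids $P$.** Put $a'=a-2K\nabla f(a)$ and $b'=b+2K\nabla f(b)$. Choose a unit vector $\nu$, orthogonal to $\nabla f(a)$, $\nabla f(b)$ and $b'-a'$, such that

$$|\langle\nu,q-p\rangle|\le\tfrac14\|q-p\|\qquad(q\in P,\ p\in\{a',b'\}).\tag{5}$$

To see that $\nu$ exists, recall that a cap $\{\nu_1\ge t\}$ of the unit sphere in $\mathbb R^k$ has normalized measure at most $e^{-kt^2/2}$ [15, Lemma 2.2]. A random unit vector in the orthogonal complement therefore violates (5) with probability at most $12Je^{-(n-3)/32}<1$.

Consider the polygonal path with vertices $a,a',o,b',b$, where

$$o=\tfrac12(a'+b')+\tfrac12\|b'-a'\|\nu .$$

Let $q\in P$, and let $z$ be the point at arclength $s$ from $a$.

*First edge.* Here $s\le2K\rho_a$. If $q\notin B_a$, then $\|z-q\|\ge s$. If $q\in B_a$, then $q$ belongs to the forward piece, so $f(q)\ge f(a)$. Hence

$$\langle-\nabla f(a),q-a\rangle\le\tfrac{L_f}2\|q-a\|^2\le\tfrac14\rho_a\|q-a\| .$$

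The angle between the edge and $q-a$ thus has cosine at most $1/4$. In both cases $\|z-q\|\ge s/2$. In particular, $\|a'-q\|\ge K\rho_a$.

*Second edge.* By (5), the angle between this edge and $q-a'$ has cosine at most $5/(4\sqrt2)<0.9$. Therefore

$$\|z-q\|\ge0.4\max\{\|z-a'\|,\|q-a'\|\}\ge0.4\max\{s-2K\rho_a,\ K\rho_a\}\ge s/8 .$$

The last two edges are treated symmetrically, measuring arclength from $b$ and using $f(q)\le f(b)$ on the backward piece.

Adjacent edges meet at interior angles of at least $45^\circ$, by the orthogonality conditions on $\nu$. Nonadjacent edges are at least $D/2$ apart, and the total length is less than $2D$.

Round the three corners with sufficiently small circular arcs. This gives a unit-speed, $C^1$, piecewise $C^2$ curve $\Gamma:[0,\ell]\to\mathbb R^n$ from $a$ to $b$ with

$$\|\Gamma(s)-\Gamma(t)\|\ge\frac{|s-t|}{10},\qquad\operatorname{dist}(\Gamma(s),P)\ge\frac{\min\{s,\ell-s\}}{10}.\tag{6}$$

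For points on adjacent edges or on the arc joining them, the first inequality holds because all tangents there lie within $67.5^\circ$ of one direction. The remaining cases follow by continuity from the estimates above.

We keep $\Gamma$ straight on $[0,K\rho_a]$ and on $[\ell-K\rho_b,\ell]$, and prolong it straight beyond $\ell$.

**Step 3: A slow orbit that ends exactly at $b$.** For $\eta\ge0$, define

$$\omega(s)=\max\{\eta,\ \rho_a-s/K,\ \rho_b-(\ell-s)/K\},\qquad s_0=0,\quad s_{i+1}=s_i+\omega(s_i).$$

Choose $\eta_0>0$ with $\eta_0\le\min\{\rho_a,\rho_b,E/\ell\}$ and $\eta_0\sup\|\Gamma''\|\le1/K$.

When $\eta=\eta_0$, we have $s_N>\ell$ for some $N$. When $\eta=0$, we have $s_N\le K\rho_a<\ell$. By continuity, some $\eta\in(0,\eta_0)$ gives $s_N=\ell$. Fix this $\eta$. Then $\omega(0)=\rho_a$, $\omega(\ell)=\rho_b$, and

$$W:=\int_0^\ell\omega\le\eta\ell+\tfrac K2(\rho_a^2+\rho_b^2)\le(2K+1)E .$$

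**Step 4: A hidden rise.** The slow orbit will lose height $W$, so $a$ must be placed that far above $b$. Define

$$\pi(z)=\frac{\langle z-x,y-x\rangle}D,\qquad Z=\pi(Q)\cup\big(\mathbb R\setminus(D/3,2D/3)\big),\qquad\sigma(t)=\int_{-\infty}^t\operatorname{dist}(r,Z)\,dr .$$

The derivative $\sigma'$ is $1$-Lipschitz and vanishes on $Z$. The function $\sigma$ is zero for $t\le D/3$ and equals a constant $S$ for $t\ge2D/3$. There are at most $m+1$ gaps in $Z$, and a gap of length $r$ contributes $r^2/4$ to $S$. By Cauchy–Schwarz, $S\ge D^2/(72m)$.

Put $\hat f=f+\tau\,\sigma\circ\pi$, where $\tau=(W+f(b)-f(a))/S$. Then $|\tau|\le72(2K+2)c_0$, and so

$$L_{\hat f}\le1/K,\qquad\nabla\hat f=\nabla f\text{ on }P,\qquad\hat f(a)-\hat f(b)=W .$$

**Step 5: Interpolation.** On $P$, prescribe the values and gradients of $\hat f$. At the nodes $z_i=\Gamma(s_i)$, $0\le i\le N$, prescribe

$$v_i=\hat f(a)-\int_0^{s_i}\omega,\qquad G_i=\Gamma(s_i)-\Gamma(s_i+\omega(s_i)).$$

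The two prescriptions agree at $z_0=a$ and $z_N=b$. By (6), no other node lies in $P$. We claim that these data are $(500/K)$-flat. Pairs of points in $P$ are covered by $L_{\hat f}\le1/K$.

*Two nodes.* Put $V(s)=-\omega(s)\Gamma'(s)$. The curve bends only where $\omega=\eta$, so $V$ is $(2/K)$-Lipschitz.

Each interval $[s_i,s_i+\omega(s_i)]$ either has length $\eta$ or lies in a straight part. Hence $\|G_i-V(s_i)\|\le\omega(s_i)/K$. Since $\omega$ is $(1/K)$-Lipschitz, we also have $\omega(s_i)\le2|s_i-s_j|$ for every $j\ne i$. Therefore

$$\|G_i-G_j\|\le\frac6K|s_i-s_j|,\tag{7}$$

$$|v_j-v_i-\langle G_i,z_j-z_i\rangle|=\Big|\int_{s_i}^{s_j}\langle V(s)-G_i,\Gamma'(s)\rangle\,ds\Big|\le\frac3K|s_i-s_j|^2 .\tag{8}$$

By (6), the data on the nodes are $(300/K)$-flat.

*A node and a point $q\in P$.* Let $d_i=\min\{s_i,\ell-s_i\}$. Compare $z_i$ with the nearer end of $\Gamma$, using (7), (8) and $L_{\hat f}\le1/K$. This gives

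$$\|G_i-\nabla\hat f(z_i)\|\le7d_i/K,\qquad|v_i-\hat f(z_i)|\le4d_i^2/K .$$

Put $r=\|z_i-q\|$, so that $d_i\le10r$ by (6). The prescribed gradients at $z_i$ and $q$ then differ by at most $71r/K$. Both Taylor remainders are at most $(\frac12+400+70)r^2/K$. This proves the claim.

Lemma 1 now gives a coercive semi-algebraic $F$ with $L_F\le4000/K=1/2$ and $\nabla F=\nabla f$ on $P$. Since $z_i-G_i=z_{i+1}$ for $i<N$, gradient descent on $F$ visits

$$y,\ Ty,\ \dots,\ a,\ z_1,\ \dots,\ z_{N-1},\ b,\ Tb,\ \dots,\ x .\qquad∎$$

## B Proof of Theorem 2

Divide $[D/2,D]$ into $4m$ open intervals of length $D/(8m)$. For a union $I$ of $j$ of them, define

$$f_I(z)=f(z)+\frac1{4\gamma}\int_0^{\|z-x^0\|}\operatorname{dist}(r,\mathbb R\setminus I)\,dr .$$

The added term is nonnegative and semi-algebraic. Its radial and tangential second derivatives are at most $1/(4\gamma)$ in absolute value, so $(f_I,g)$ is admissible. Its gradient vanishes unless $\|z-x^0\|\in I$. It is zero at $x^0$, and equals $jD^2/(1024\gamma m^2)$ wherever $\|z-x^0\|\ge D$.

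Take $j=\lfloor1024m^2/\kappa\rfloor+1$, so that this height exceeds $\Delta$. In the modified model, every point at distance at least $D$ from $x^0$ is then strictly worse than $x^0$.

If $j>m$, then $m\ge\kappa/1024$ and we are done. Otherwise, choose the $j$ intervals uniformly at random, independently of the run on $(f,g)$. The queries of that run meet at most $m$ of the corresponding shells. The probability that $I$ avoids them all is at least

$$\prod_{i=0}^{j-1}\frac{3m-i}{4m-i}\ge2^{-j}.$$

On this event, the run on $(f_I,g)$ with the same network and random bits is identical. By averaging, there is a fixed $I$ for which the solver increases the objective with probability at least $2^{-j-1}$. Safety gives $\delta\ge2^{-j-1}$. Since $\delta\le1/8$,

$$\frac{1024m^2}\kappa\ge j-1\ge\log_2\frac1\delta-2\ge\frac13\ln\frac1\delta .$$

Hence $m\ge\sqrt{\kappa\ln(1/\delta)}/56$. ∎

## C Proof of Theorem 3

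We may assume $M>0$, since otherwise $p_0=p_1$. Write $\chi=\ln(1/\delta)$. We evaluate the proximal augmented Lagrangian of [17] along a segment:

$$\Psi(t)=f(z_t)+\min_p\Big\{g(p)+\frac{\|p-w_t\|^2-\|z_t-w_t\|^2}{2\gamma}\Big\}.$$

By construction, $\Psi(0)=\Phi(p_0)$ and $\Psi(1)=\Phi(p_1)$.

**Lemma 2.** *The function $\Psi$ is absolutely continuous, $\Psi'=h$ almost everywhere, and $h(t)-Mt$ is nonincreasing.*

*Proof.* The function $w\mapsto\max_p\{\langle p,w\rangle-\frac12\|p\|^2-\gamma g(p)\}$ is finite and convex, with subgradient $\operatorname{prox}_{\gamma g}(w)$. So $\langle\operatorname{prox}_{\gamma g}(w_t),e\rangle$ is nondecreasing in $t$, and it is almost everywhere the derivative of this function along $w_t$. Expanding the squares in $\Psi$ and differentiating gives (2).

For $t>s$, the same monotonicity gives

$$\frac{h(t)-h(s)}{t-s}\le L_f\|d\|^2+\frac{2\langle d,e\rangle-\|d\|^2}\gamma\le M .\qquad∎$$

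The next lemma is a standard Bernstein-type estimate.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be independent, each confined to a fixed closed interval of length at most $R>0$. Each of the following holds with probability at least $1-\delta$:*

$$\sum\mathbb EY_i\le\sum(Y_i+\theta|Y_i|)+\frac{R\chi}\theta,\qquad\sum Y_i\le\sum(\mathbb EY_i+\theta\,\mathbb E|Y_i|)+\frac{R\chi}\theta .$$

*Proof.* Subtract from $Y_i$ the point of its interval nearest to zero. This does not increase $|Y_i|$, so we may assume $|Y_i|\le R$. Then $U=\theta Y_i/R$ satisfies $|U|\le1/2$ and $U^2\le\theta|U|$. The inequalities $e^{-U-U^2}\le1-U$ and $e^U\le1+U+U^2$ give

$$\mathbb E\exp(\mathbb EU-U-\theta|U|)\le1,\qquad\mathbb E\exp(U-\mathbb EU-\theta\,\mathbb E|U|)\le1 .$$

Multiply over $i$ and apply Markov's inequality. ∎

**Descent.** The proximal gradient step satisfies

$$\Phi(Tx)\le\Phi(x)-\tfrac12\big(\tfrac1\gamma-L_f\big)\|Tx-x\|^2,\qquad\operatorname{dist}(0,\partial\Phi(Tx))\le\tfrac2\gamma\|Tx-x\|.\tag{9}$$

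By Lemma 2, $\int_0^1h\le\frac1m\sum_{i<m}h(i/m)+\frac M{2m}$. So acceptance by $\mathcal D_m$ implies

$$\Phi(p_1)\le\Phi(p_0)-M/(2m).\tag{10}$$

This module is stationary, and the proposal $\tilde x=x$ makes it return $T(x)$.

For $\mathcal R_{m,\delta}$, Lemma 2 confines $X_i$ to $[h(\frac im)-\frac Mm,\ h(\frac{i-1}m)+\frac Mm]$. This interval has length at most $R$, and $R$ does not depend on the samples. Also $\sum\mathbb EX_i=m\int_0^1h$. By the first inequality of Lemma 3, outside an event of probability at most $\delta$, acceptance implies

$$\Phi(p_1)\le\Phi(p_0)-\frac{R\chi}{\theta m}\le\Phi(p_0)-\frac{M\chi}{m^2}.\tag{11}$$

Together with (9), this proves that one stage is $\delta$-safe.

For the schedule in part 2, apply this conditionally at each stage. Since $\sum\delta_l\le\delta$, no exceptional event occurs with probability at least $1-\delta$. By Borel–Cantelli, almost surely only finitely many occur. Moreover, $\ln(1/\delta_l)/m_l^2\ge1/(4B^2)$.

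**Convergence.** We follow the Kurdyka–Łojasiewicz argument of [16]. Put

$$p^l=T(x^{l-1}),\qquad r_l=\|x^{l-1}-p^{l-1}\|+\|p^l-x^{l-1}\| .$$

By (9)–(11) and $M\ge\|d\|^2/\gamma$, there is $\alpha>0$ such that, almost surely and for all large $l$,

$$\Phi(p^{l-1})-\Phi(p^l)\ge\alpha r_l^2,\qquad\operatorname{dist}(0,\partial\Phi(p^l))\le2r_l/\gamma .$$

Thus $(p^l)$ is bounded, $r_l\to0$, and $\Phi(p^l)$ eventually decreases to a limit $\Phi_\infty$.

Suppose $p^l\to p^*$ along a subsequence. Comparing $p^l$ with $p^*$ in the proximal subproblem gives $\limsup g(p^l)\le g(p^*)$. With lower semicontinuity, this yields $\Phi(p^*)=\Phi_\infty$. Closedness of the limiting subdifferential then shows that $p^*$ is critical.

If $\Phi(p^l)=\Phi_\infty$ for some large $l$, the iterates are eventually constant. Otherwise we use [16, Lemma 6], which applies to a proper, lower semicontinuous, semi-algebraic function that is constant on a compact set. For the cluster set of $(p^l)$, it provides a concave, increasing, differentiable $\varphi\ge0$ such that, for large $l$,

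$$\varphi'(\Phi(p^l)-\Phi_\infty)\operatorname{dist}(0,\partial\Phi(p^l))\ge1 .$$

Put $\varphi_l=\varphi(\Phi(p^l)-\Phi_\infty)$. Concavity gives $\varphi_l-\varphi_{l+1}\ge\alpha\gamma r_{l+1}^2/(2r_l)$, and hence

$$2r_{l+1}\le r_l+\frac2{\alpha\gamma}(\varphi_l-\varphi_{l+1}).$$

Summing shows that $\sum r_l<\infty$. So $(p^l)$ and $(x^l)$ converge to the same critical point. This proves parts 1 and 2.

**Acceptance on Convex Models.** Write $\Phi_*=\min\Phi$. By (9), $p_1$ has gap at most $\Delta/4$. If $p_0$ has gap at most $\Delta/2$, either output suffices. So assume $\int_0^1h\le-\Delta/4$. We must show that the tests accept.

The gradient step and the proximal map are now nonexpansive, and the latter is monotone. Hence $\|d\|\le\|e\|\le\|\tilde x-x\|$ and $\langle d,e\rangle\ge0$. In particular, $M\le2\kappa\Delta$. From (2), the difference quotients of $h$ are at least $-\beta$, where

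$$\beta=\|e-d\|^2/\gamma\le M .$$

With Lemma 2, this shows that $h$ is $M$-Lipschitz. The left side of the deterministic test is therefore at most $-m\Delta/4+3M/2$, which is nonpositive when $m\ge12\kappa$.

For the randomized test, we first show that

$$\int_0^1|h|\le26\Delta .\tag{12}$$

Let $x_*$ be a minimizer. Put $u_*=-\nabla f(x_*)\in\partial g(x_*)$ and $u_t=(w_t-z_t)/\gamma$. The standard convex inequalities give

$$\frac{\|x-p_0\|^2}\gamma\le2\big(\Phi(x)-\Phi(p_0)\big)\le2\Delta,$$

$$\gamma\|\nabla f(x)-\nabla f(x_*)\|^2\le2\big(f(x)-f(x_*)+\langle u_*,x-x_*\rangle\big)\le2\Delta .$$

Since $u_0-u_*=(x-p_0)/\gamma-(\nabla f(x)-\nabla f(x_*))$, we get $\gamma\|u_0-u_*\|^2\le8\Delta$. The same bound holds for $u_1$, and hence for every $u_t$. In particular, $\beta=\gamma\|u_1-u_0\|^2\le32\Delta$.

Convexity also gives $f(z)+g(p)\ge\Phi_*-\langle u_*,z-p\rangle$ for all $z,p$. Therefore

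$$\Psi(t)\ge\Phi_*+\min_p\Big\{\langle u_t-u_*,z_t-p\rangle+\frac{\|z_t-p\|^2}{2\gamma}\Big\}\ge\Phi_*-4\Delta .$$

The function $\Psi(t)-\frac\beta2t(1-t)$ is convex. It is at least $\Phi_*-8\Delta$ throughout, and at most $\Phi_*+\Delta$ at both endpoints. Its total variation is thus at most $18\Delta$. The subtracted term has total variation $\beta/4\le8\Delta$. This proves (12).

Now apply the second inequality of Lemma 3 to $Y_i=X_i+\theta|X_i|$, which lies in an interval of length at most $2R$. With probability at least $1-\delta$, the left side of (3) is at most

$$m\Big(\int_0^1h+3\theta\int_0^1|h|\Big)+\frac{4R\chi}\theta\le-\frac{m\Delta}8+\frac{24\kappa\Delta\chi}{\theta m},$$

where we used (12) and $R\le3M/m$. This is nonpositive when $m^2\ge192\kappa\chi/\theta$, and in particular when $m\ge440\sqrt{\kappa\chi}$. ∎
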